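# Distributional Observability of Nonlinear Systems under Laplace-Type Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether noise preserves observability is understood for linear systems and for nonlinear systems without process noise. We treat nonlinear systems with process noise. The nominal system is analytic, with dynamics whose Jacobian is not identically singular. The process noise is i.i.d., acts in every state direction, and has a density with a Laplace-type singularity at the origin. The measurement noise acts injectively on laws. We show that if the nominal system is observable in time $T$, then the law of the output up to time $T+2$ determines the initial distribution, at every noise level. For bounded noise, this holds among compactly supported initial distributions. For semialgebraic nominal systems with polynomial growth bounds, it holds among initial distributions with all moments finite. If these distributions have densities, time $T+1$ suffices and is optimal. Counterexamples show that neither the singularity nor the full rank of the noise can be dropped.

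## I. Introduction

A deterministic system is observable when its output determines its initial state. A stochastic system is *distributionally observable* when the law of its output determines its initial distribution. The first property can be checked on a nominal model, whereas the second governs what repeated experiments reveal. In this paper, we ask when the first implies the second.

Massiani, Buisson-Fenet, Solowjow, Di Meglio, and Trimpe [1] address this question for linear systems, where the superposition principle turns the effect of noise into a convolution [1, Thm. 2]. For nonlinear systems, they relate deterministic and distributional distinguishability only in the absence of process noise. They anticipate that going further calls for strong conditions tying the noise to the dynamics.

Our main contribution is an extension to nonlinear systems that needs neither a normal form nor small noise. We consider analytic nominal systems whose dynamics are locally invertible almost everywhere, driven by full-rank noise whose density is singular at the origin, such as multivariate Laplace noise. Under growth conditions on the system and the initial distributions, nominal observability in time $T$ implies that distinct initial distributions are distinguishable in time $T+2$ (Theorem 1). The output may be scalar and may have critical points. In the same setting, but without observability, noise does not enlarge the class of indistinguishability of almost any state once the horizon reaches the state dimension, provided the output map is nonconstant (Theorem 2).

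The noise-free trajectories have probability zero, but they leave a singularity in the law of the output. We isolate it by averaging a rapidly oscillating function of a relation that the nominal outputs satisfy. The difficulty is that noisy trajectories through critical points create further singularities, which may be stronger. We show that, at almost every state, the relation can be chosen to avoid all of them.

Finally, we examine the limits of the result. It fails for noise that is smooth and positive near the origin and enters nonlinearly, for rank-deficient noise, and at the nominal horizon $T$. For additive Gaussian noise we obtain only a structured class of systems (Proposition 1), and the general case remains open.

### A. Related Work

*1) Stochastic Observability:* Injectivity of the map from initial laws to output laws is van Handel's notion of observability [2]. He verifies it, in a uniform form, for observable linear Gaussian models and for diffusions with certain bi-Lipschitz output maps [3]. He treats discrete-time models with invertible output maps in [4]. McDonald and Yüksel [5] give a functional definition of multi-step observability, with examples, and Kim and Mehta [6] give a dual characterization. Powel and Morgansen [7] study observability created by process noise. Garcia et al. [8] state a separation result for initial states of diffusions with a generic output map. We know of no earlier result that deduces distributional from nominal observability for a prescribed, noninvertible output map and unstructured nonlinear dynamics with process noise.

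*2) Recovery from Singularities:* Our noise class consists of *ordinary smooth* laws, in the language of deconvolution [9], with additional derivative bounds. Extracting unperturbed trajectories from a singularity of the data is a known idea in inverse transport [10]. Lemma 1 is a version of the classical expansion of a pseudodifferential operator acting on an oscillating function [11]. We prove it because we need polynomial control at infinity. Our geometric argument uses stratification theory [12].

### B. Notations

The state, process noise, and output take values in $\mathbb R^n$, $\mathbb R^d$, and $\mathbb R^q$. Null sets and densities refer to Lebesgue measure. We write $y_{i:j}=(y_i,\dots,y_j)$, and $g_*m$ for the image of a measure $m$ under a map $g$. A smooth function is *tempered* if it and each of its derivatives are bounded by polynomials. If the function depends on a parameter $\lambda\ge1$, these bounds must be uniform in $\lambda$. The symbol $O^*(\lambda^{-k})$ denotes a term bounded by $\lambda^{-k}$ times a polynomial in the remaining variables.

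We use two elementary facts.

* **(I)** If a continuous map $g$ is injective on a Borel set carrying a finite complex measure $m$, and $g_*m=0$, then $m=0$. Indeed, $m(C)=g_*m(g(C))$ for every compact subset $C$ of that set.
* **(D)** Adding an independent random vector whose characteristic function is nonzero on a dense set is an injective operation on laws.

## II. Distinguishability

We recall the definitions (Section II-A), dispose of measurement noise (Section II-B), and extend the deconvolution argument for linear systems to a structured nonlinear class (Section II-C).

### A. Deterministic and Distributional Distinguishability

The nominal system is
$$x_{t+1}=f(x_t),\qquad y_t=h(x_t).\tag{1}$$
Its output trajectory is given by $\gamma_T=(h,h\circ f,\dots,h\circ f^T)$. Its noisy version is
$$X_{t+1}=F(X_t,\eta_t),\qquad Y_t=K(h(X_t),\epsilon_t),\tag{2}$$
where $F(x,0)=f(x)$ and $K(y,0)=y$. The $\eta_t$ are i.i.d., with law $\nu$ and characteristic function $\chi$. The initial state $X_0\sim\mu$ and the sequences $(\eta_t)$ and $(\epsilon_t)$ are independent. We denote the law of $Y_{0:T}$ by $\mathbb P^T_\mu$.

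**Definition 1** ([1]). States $x_{\rm a},x_{\rm b}$ are *distinguishable* in time $T$ if $\gamma_T(x_{\rm a})\ne\gamma_T(x_{\rm b})$, and (1) is *observable* in time $T$ if $\gamma_T$ is injective. Initial distributions $\mu_{\rm a},\mu_{\rm b}$ are *distributionally distinguishable* in time $T$ if $\mathbb P^T_{\mu_{\rm a}}\ne\mathbb P^T_{\mu_{\rm b}}$, and (2) is *distributionally observable* in time $T$ if this holds whenever $\mu_{\rm a}\ne\mu_{\rm b}$. States are identified with Dirac distributions.

### B. Measurement Noise

We adopt the condition of [1, Thm. 1].

**Assumption 1** (Measurement). For every $T$ and every random vector $Z_{0:T}$ independent of $(\epsilon_t)$, the law of $(K(Z_t,\epsilon_t))_{t=0}^T$ determines the law of $Z_{0:T}$.

By (D), this holds for additive Gaussian measurement noise, for instance. Under Assumption 1, we may and do take $Y_t=h(X_t)$. Then
$$Y_{0:T}=G_T(X_0,\eta_{0:T-1}),$$
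where $G_T(x,w)$ is the output trajectory from $x$ under the noise values $w=(v_0,\dots,v_{T-1})$. In particular, $G_T(\cdot,0)=\gamma_T$.

*Remark 1.* A condition of this kind is needed even for linear systems. Take $X_{t+1}=0$ and $Y_t=X_t+\epsilon_t$ on $\mathbb R$, with $\epsilon_t$ i.i.d. of density $\varrho(x)=(1-\cos x)/(\pi x^2)$. The characteristic function of $\epsilon_t$ is $(1-|\xi|)_+$. The initial densities $\varrho(x)$ and $(1+\cos2x)\varrho(x)$ have the same characteristic function on $[-1,1]$, hence the same output law. The second assertion of [1, Thm. 2] should therefore be read with a nonvanishing condition on the characteristic function of the noise. The first assertion, on initial states, is unaffected.

### C. Systems with Affine Classes

**Proposition 1.** *Let Assumption 1 hold, let $f,h$ be continuous, let $F(x,v)=f(x)+Qv$ for any matrix $Q$, and let $\chi$ have no zero. Suppose that for each $k<T$ there is a matrix $L_k$ such that $\gamma_k(x)=\gamma_k(x')$ iff $L_kx=L_kx'$. Then, for all initial distributions, $\mathbb P^T_{\mu_{\rm a}}=\mathbb P^T_{\mu_{\rm b}}$ iff $(\gamma_T)_*\mu_{\rm a}=(\gamma_T)_*\mu_{\rm b}$.*

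For such noise, this gives both conclusions of [1, Thm. 2]. Besides linear systems, it covers the discrete-time analog of the triangular form of [13], in which $h(x)=x_1$ and, for $i<n$, the component $f_i$ depends only on $x_1,\dots,x_{i+1}$ and is injective in $x_{i+1}$.

*Proof.* Let $\mathcal E_t$ be the statement that $(Y_{0:t-1},\gamma_{T-t}(X_t))$ has the same law under $\mu_{\rm a}$ and $\mu_{\rm b}$. We must show that $\mathcal E_T$ and $\mathcal E_0$ are equivalent. Let $1\le t\le T$ and $k=T-t$. We have $\gamma_k=\beta\circ L_k$, with $\beta$ continuous and injective on the range of $L_k$. By (I), $\mathcal E_t$ is equivalent to equality of the two laws of
$$(Y_{0:t-1},\,L_kf(X_{t-1})+L_kQ\eta_{t-1}).$$
By (D), we can delete $L_kQ\eta_{t-1}$. By (I), we can then replace $L_k$ by $\gamma_k$. The resulting statement is $\mathcal E_{t-1}$. ∎

## III. Noise and Nonlinear Observability

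For a general nonlinear system, process noise does not act on the output law by convolution. We state our results for this case in Section III-A. Sections III-B and III-C develop the analytic and geometric tools, and Section III-D completes the proofs.

### A. Main Results

**Assumption 2** (Dynamics). The map $F$ is $C^\infty$, and $\partial_vF(x,v)$ has rank $n$ everywhere. The maps $f$ and $h$ are real analytic, and $\det Df\not\equiv0$.

**Assumption 3** (Laplace-Type Noise). The function $\chi$ is smooth, and there is $s>0$ such that, for all multi-indices $\alpha$,
$$|\partial^\alpha\chi(\xi)|\le C_\alpha(1+|\xi|)^{-s-|\alpha|},\qquad \liminf_{|\xi|\to\infty}|\xi|^s|\chi(\xi)|>0.\tag{3}$$

Such a law has all moments and no atom at $0$. The Fourier transform of the distribution $v^\beta\partial^\alpha\nu$ is integrable when $|\beta|\ge|\alpha|+d$. Hence $\nu$ has a density $\rho$ that is smooth away from $0$, with
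$$|\partial^\alpha\rho(v)|\le C_{\alpha,k}|v|^{-d-|\alpha|}(1+|v|)^{-k}\quad\text{for all }\alpha,k.\tag{4}$$
The lower bound in (3) prevents $\rho$ from being smooth at $0$. In particular, $0\in\operatorname{supp}\nu$.

*Example 1.* Assumption 3 holds for the generalized Laplace laws [14], given by $\chi(\xi)=(1+\xi^\top P\xi)^{-s/2}$ with $P$ positive definite. The case $s=2$ is the multivariate Laplace law, and the density is $C^k$ when $s>d+k$. The assumption survives rescaling, mixing with a Gaussian of any weight less than one, and renormalized multiplication of $\rho$ by a smooth cutoff equal to one near $0$. The last operation gives bounded examples. Vectors of two or more independent Laplace coordinates are not covered.

**Assumption 4** (Growth). One of the following holds.

* (a) The law $\nu$ has compact support.
* (b) The maps $f,h$ are semialgebraic (for example, polynomial), $F$ is tempered, and the reciprocal of the $n$-th singular value of $\partial_vF$ is bounded by a polynomial.

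A finite signed measure $m$ is *admissible* if it has compact support, in case (a), or if $|m|$ has all moments finite, in case (b).

Let $r_k$ be the maximal rank of $D\gamma_k$. In particular, $r_0$ is the maximal rank of $Dh$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let (1) be observable in time $T$. Then any two distinct admissible initial distributions are distributionally distinguishable in time $T+2$. Each of the following conditions shortens this horizon by one step, so that together they give time $T$:*

* *both distributions have densities;*
* *$n<(T+1)r_0$.*

No assumption bounds the size of the noise or requires $\gamma_T$ to be an immersion. The theorem follows from a finer statement. Call a horizon $S$ *redundant* if $r_S<(S+1)r_0$, which means that nominal outputs at different times satisfy a relation. If $h$ is nonconstant, every $S\ge n$ is redundant.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $S$ be redundant.*

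1. *There is a null set $Z$, depending only on $f,h,S$, such that if $x_{\rm a}\notin Z$ and $x_{\rm b}\in\mathbb R^n$ are distinguishable in time $S$, then they are distributionally distinguishable in time $S$.*
2. *Suppose that $\gamma_S$ is injective on the complement of a null set. Then distinct admissible distributions with densities are distributionally distinguishable in time $S$. Two arbitrary admissible distributions are distributionally indistinguishable in time $S+1$ iff they give the same law to $(h(X_0),X_1)$.*
3. *If, in addition, $x\mapsto(h(x),f(x))$ is injective, then distinct admissible distributions are distributionally distinguishable in time $S+1$.*

Assumptions 1–4 are in force for the rest of this section.

### B. Removing the Process Noise

We first show that an oscillating average without stationary points sees only the noise value $v=0$.

**Lemma 1.** *Let $\varphi(\theta,v)$ be real, tempered, and independent of $\lambda$. Let $b_\lambda(\theta,v)$ be tempered and supported in a fixed closed set $\Sigma$ on which $1/|\nabla_v\varphi|$ is bounded by a polynomial. Put $\Sigma_0=\{\theta:(\theta,0)\in\Sigma\}$ and $p=\nabla_v\varphi(\theta,0)$. For every $k>0$, there is a tempered $\tilde b_\lambda(\theta)$, supported in $\Sigma_0$, such that*
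$$\int e^{i\lambda\varphi}b_\lambda\,d\nu(v)=\lambda^{-s}e^{i\lambda\varphi(\theta,0)}\tilde b_\lambda(\theta)+O^*(\lambda^{-k}),$$
$$\tilde b_\lambda(\theta)=\lambda^s\chi(\lambda p)\,b_\lambda(\theta,0)+O^*(\lambda^{-1}).$$

*Proof.* Let $\delta=\lambda^{-2/3}$ and $\zeta_\delta(v)=\zeta(v/\delta)$, where $\zeta$ is smooth, equals one for $|v|\le1$, and vanishes for $|v|\ge2$.

In the part of the integral weighted by $1-\zeta_\delta$, integrate by parts $j$ times with the operator
$$(i\lambda)^{-1}|\nabla_v\varphi|^{-2}\,\nabla_v\varphi\cdot\nabla_v,$$
which fixes $e^{i\lambda\varphi}$. By (4), the result is $O^*(\lambda^{-j}\delta^{-d-j})=O^*(\lambda^{(2d-j)/3})$. Since $j$ is arbitrary, this part is negligible. The same argument with the phase $p\cdot v$ shows that, for $\theta\in\Sigma_0$ and every $j$,
$$\int e^{i\lambda p\cdot v}v^\alpha\zeta_\delta\,d\nu=(-i)^{|\alpha|}(\partial^\alpha\chi)(\lambda p)+O^*(\lambda^{-j}).\tag{5}$$

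For the part weighted by $\zeta_\delta$, write $\varphi=\varphi(\theta,0)+p\cdot v+R$ and $g=e^{i\lambda R}b_\lambda$. On $|v|\le2\delta$, the first $v$-derivatives of $\lambda R$ are $O^*(\lambda^{1/2})$ and the higher ones are $O^*(\lambda)$. Thus $\partial_v^\alpha g=O^*(\lambda^{|\alpha|/2})$ there. Replacing $g$ by its Taylor polynomial of degree $N-1$ at $v=0$ costs $O^*(\lambda^{N/2}\delta^N)=O^*(\lambda^{-N/6})$. The Taylor coefficients vanish outside $\Sigma_0$. Taking $N\ge6k$ and using (5), we obtain the first identity with
$$\tilde b_\lambda=\lambda^s\sum_{|\alpha|<N}\frac{(-i)^{|\alpha|}}{\alpha!}(\partial^\alpha\chi)(\lambda p)\,\partial_v^\alpha g(\theta,0).$$

Since $R$ and $\nabla_vR$ vanish at $v=0$, the function $\lambda^{-\lfloor|\alpha|/2\rfloor}\partial^\alpha_vg(\theta,0)$ is tempered. By (3),
$$\big|\partial_p^\beta\big[\lambda^{s+|\alpha|}(\partial^\alpha\chi)(\lambda p)\big]\big|\le C|p|^{-s-|\alpha|-|\beta|},$$
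and the right-hand side is polynomially bounded on $\Sigma_0$. The term of index $\alpha$ in $\tilde b_\lambda$ is therefore $\lambda^{-\lceil|\alpha|/2\rceil}$ times a tempered function supported in $\Sigma_0$. This proves the remaining claims. ∎

Applying the lemma backward in time switches off the noise variables one by one.

**Lemma 2.** *Let $G(x,v_0,\dots,v_{S-1})$ be a smooth map into $\mathbb R^\ell$, tempered in case (b), and put $G^0=G(\cdot,0)$. Let $m$ be admissible, with $G_*(m\otimes\nu^{\otimes S})=0$. Let $E$ be a compact neighborhood of $\operatorname{supp}(m\otimes\nu^{\otimes S})$ in case (a), and the whole space in case (b). Let $\psi\in C_c^\infty(\mathbb R^\ell)$ be real and $B\subset\mathbb R^\ell$ a closed ball. Suppose that, for each $0\le t<S$, the function $1/|\nabla_{v_t}(\psi\circ G)|$ is bounded by a polynomial on*
$$E_t=\{(x,w)\in E:\ G(x,w)\in B,\ v_{t+1}=\dots=v_{S-1}=0\}.$$
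*Then there is $u\in L^1(|m|)$ such that $G^0_*(um)=0$ and $u\ne0$ at $|m|$-almost every point of*
$$W=\{x:\ G^0(x)\in\operatorname{int}B,\ \psi(G^0(x))=0\}.$$

*Proof.* Take $a\in C_c^\infty(\operatorname{int}B)$, and set $\varphi=\psi\circ G$ and $b=a\circ G$. In case (a), multiply $\varphi$ by a compactly supported cutoff equal to one near $E$, and multiply $b$ by a cutoff supported in $E$ and equal to one on $\operatorname{supp}(m\otimes\nu^{\otimes S})$. In both cases, $\varphi$ and $b$ are tempered.

Apply Lemma 1 successively to $v_{S-1},\dots,v_0$, with $k=sS+1$. When $v_t$ is integrated, the later variables have been set to zero and the amplitude is supported in $E_t$, so the hypothesis of Lemma 1 holds. Each remainder stays $O^*(\lambda^{-k})$ under the remaining integrations, because $\nu$ has all moments. On $\operatorname{supp}m$, we obtain
$$\lambda^{sS}\int (ae^{i\lambda\psi})(G(x,w))\,d\nu^{\otimes S}(w)=a(G^0(x))\,u_\lambda(x)+O^*(\lambda^{-1}),\tag{6}$$
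where, with $p_t(x)=\nabla_{v_t}(\psi\circ G)(x,0)$,
$$u_\lambda(x)=\mathbf 1_{\operatorname{int}B}(G^0(x))\,e^{i\lambda\psi(G^0(x))}\prod_{t=0}^{S-1}\lambda^s\chi(\lambda p_t(x)).$$
The functions $u_\lambda$ do not depend on $a$ and are bounded on $\operatorname{supp}m$ by a single polynomial.

By (3) and the Arzelà–Ascoli theorem, $\lambda^s\chi(\lambda\,\cdot)$ converges along some sequence $\lambda\to\infty$, locally uniformly on $\mathbb R^d\setminus\{0\}$, to a function without zeros. Along a subsequence, $u_\lambda$ converges weakly in $L^2(|m|)$ to some $u$. On $W\cap\operatorname{supp}m$, it also converges pointwise to a nonzero limit. By dominated convergence, the two limits agree $|m|$-almost everywhere on $W$.

The left-hand side of (6) has $m$-integral zero. Passing to the limit gives $\int a(G^0)\,u\,dm=0$ for every $a$. Since $u$ vanishes where $G^0\notin\operatorname{int}B$, this means $G^0_*(um)=0$. ∎

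### C. Choosing a Relation Between Outputs

*1) Background:* We call *definable* the globally subanalytic sets and maps [12]. They include the semialgebraic ones, and the restriction to a ball of any map analytic near the closure of that ball. They are stable under Boolean operations, products, projections, and composition. We use two results from [12].

* **Stratification** [12, 4.8]. For a definable $C^1$ map $g:\mathbb D\to\mathbb R^\ell$ on an open set, there are finite partitions of $\mathbb D$ and $\mathbb R^\ell$ into $C^1$ submanifolds, called strata, such that $g$ maps each stratum submersively onto a stratum. The partition of $\mathbb R^\ell$ satisfies Whitney's condition (a): if points of one stratum converge to a point $y$ of a stratum $M$, then every limit of their tangent spaces contains $T_yM$.
* **Polynomial growth.** A continuous definable function on a closed set is bounded by a polynomial.

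**Lemma 3.** *Let $\mathbb D$ be an open ball, or $\mathbb R^n$ if $f,h$ are semialgebraic. For each $k$, there is a closed set $\Lambda_k$ such that, for all $z\in\mathbb D$ and all $\xi\in\mathbb R^{q(k+1)}$,*
$$\xi^\top D\gamma_k(z)=0\ \Longrightarrow\ (\gamma_k(z),\xi)\in\Lambda_k.$$
*For $z\in\mathbb D$ outside a null set, the converse holds for all $\xi$.*

*Proof.* Stratify $\gamma_k|_{\mathbb D}$. Let $\Lambda_k$ consist of the pairs $(y,\xi)$ such that $\xi$ is normal at $y$ to the stratum containing $y$. This set is closed by condition (a) and finiteness of the partition. The range of $D\gamma_k(z)$ contains the tangent space of the stratum through $\gamma_k(z)$, which gives the implication. The two spaces coincide when $z$ lies in an $n$-dimensional stratum, and the other strata are null. ∎

*2) A Relation Without Stationary Points:* Call a signed measure $m$ *silent* in time $S$ if $(G_S)_*(m\otimes\nu^{\otimes S})=0$. Two initial distributions are distributionally indistinguishable iff their difference is silent.

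**Proposition 2.** *Let $S$ be redundant. There is a null set $Z$, depending only on $f,h,S$, with the following property. If $m$ is admissible and silent in time $S$, and $x^*\notin Z$, then $(\gamma_S)_*(um)=0$ for some $u\in L^1(|m|)$ that is nonzero $|m|$-almost everywhere near $x^*$.*

*Proof.* Call a point exceptional if $\det Df$ vanishes there, if $D\gamma_k$ has rank less than $r_k$ there for some $k\le S$, or if it lies in one of the null sets of Lemma 3. Here we apply Lemma 3 for $k\le S$ to the centered balls of integer radius, and also to $\mathbb R^n$ if $f,h$ are semialgebraic. By analyticity, the exceptional points form a null set. Preimages of null sets under $f$ are null, since $f$ is a local diffeomorphism outside a null set. Hence
$$Z=\{x:\ f^t(x)\text{ is exceptional for some }0\le t\le S\}$$
is null.

Fix $x^*\notin Z$, put $y^*=\gamma_S(x^*)$, and take $E$ as in Lemma 2. In case (a), let $\mathbb D$ be a centered ball of integer radius containing $x^*,\dots,f^S(x^*)$ and all states visited up to time $S$ with $(x,w)\in E$. In case (b), let $\mathbb D=\mathbb R^n$.

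*Step 1: a relation that links past and future at every time.* Let $V_j$ be the row space of $D(h\circ f^j)(x^*)$. Since $Df^i(x^*)$ is invertible and $f^i(x^*)$ is not exceptional,
$$\dim(V_i+\dots+V_j)=r_{j-i},\qquad 0\le i\le j\le S.$$
Put $c_k=r_k-r_{k-1}$, with $r_{-1}=0$. For $k<S$, the space $V_{k+1}$ has dimension $c_{k+1}$ modulo $V_0+\dots+V_k$, and dimension $c_k$ modulo $V_1+\dots+V_k$. Thus $c_0\ge\dots\ge c_S$, and redundancy gives $c_0>c_S$.

For $1\le t\le S$, the intersection of $V_0+\dots+V_{t-1}$ with $V_t+\dots+V_S$ has dimension
$$r_{t-1}+r_{S-t}-r_S=c_0-c_S+\sum_{j=1}^{t-1}(c_j-c_{S-t+j})>0.$$
It follows that, on the space $\mathcal R=\{\xi:\xi^\top D\gamma_S(x^*)=0\}$, the linear map
$$\xi\mapsto\sum_{j=t}^S\xi_j^\top D(h\circ f^j)(x^*)=\xi_{t:S}^\top\,D\gamma_{S-t}(f^t(x^*))\,Df^t(x^*)$$
is not zero. Finitely many proper subspaces cannot cover $\mathcal R$, so some $\xi\in\mathcal R$ lies in none of the $S$ kernels. By the converse in Lemma 3,
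$$(y^*_{t:S},\xi_{t:S})\notin\Lambda_{S-t},\qquad1\le t\le S.$$

*Step 2: the phase.* By the constant rank theorem, $\gamma_S$ maps a neighborhood of $x^*$ onto an analytic submanifold with normal space $\mathcal R$ at $y^*$. Choose $\psi\in C_c^\infty$ that is analytic near $y^*$, vanishes on this submanifold near $y^*$, and satisfies $\nabla\psi(y^*)=\xi$.

The sets $\Lambda_k$ are closed. Hence there is a closed ball $B$ centered at $y^*$, near which $\psi$ is analytic, such that $(y_{t:S},\nabla\psi(y)_{t:S})\notin\Lambda_{S-t}$ for all $y\in B$ and $1\le t\le S$. By Lemma 3,
$$\nabla\psi(y)_{t:S}^\top\,D\gamma_{S-t}(z)\ne0\quad\text{whenever }y\in B,\ z\in\mathbb D,\ \gamma_{S-t}(z)=y_{t:S}.\tag{7}$$
This includes states $z$ far from the nominal trajectory of $x^*$.

*Step 3: the hypothesis of Lemma 2.* Take $G=G_S$ and $(x,w)\in E_t$, with states $x_0,\dots,x_S$ and output $y$. The quantities $x_t$ and $y_{0:t}$ do not depend on $v_t$. Since the later noise values vanish, $y_{t+1:S}=\gamma_{S-t-1}(F(x_t,v_t))$. Therefore
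$$\nabla_{v_t}(\psi\circ G_S)^\top=\big[\nabla\psi(y)_{t+1:S}^\top\,D\gamma_{S-t-1}(x_{t+1})\big]\,\partial_vF(x_t,v_t).$$
This is nonzero by (7) and Assumption 2. In case (a), its norm is bounded below because $E_t$ is compact.

In case (b), the pairs $(y,z)$ in (7) form a closed definable set. The reciprocal of the norm of the vector in (7) is continuous and definable on that set, hence polynomially bounded. Assumption 4(b) bounds the states, and the reciprocal of the $n$-th singular value of $\partial_vF$, by polynomials in $(x,w)$. This gives the required bound on $E_t$. Moreover, $G_S$ is tempered, since the derivatives of $h$ are continuous and semialgebraic.

Lemma 2 now applies, and its set $W$ contains a neighborhood of $x^*$. ∎

### D. From Generic States to Initial Distributions

Proposition 2 gives no information on $Z$. One step of the noisy dynamics moves all mass off this null set, which is why an additional output is useful.

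*Proof of Theorem 2.* (1) Suppose that $m=\delta_{x_{\rm a}}-\delta_{x_{\rm b}}\ne0$ is silent in time $S$. Proposition 2 at $x^*=x_{\rm a}$ gives
$$u(x_{\rm a})\,\delta_{\gamma_S(x_{\rm a})}=u(x_{\rm b})\,\delta_{\gamma_S(x_{\rm b})},\qquad u(x_{\rm a})\ne0.$$
Thus $\gamma_S(x_{\rm a})=\gamma_S(x_{\rm b})$.

(2) We first prove the following claim, which contains the first assertion.

> $(\ast)$ An admissible signed measure $m$ that has a density and is silent in time $S$ is zero.

For $x^*\notin Z$, Proposition 2 and (I) give $um=0$, so $m$ vanishes near $x^*$. Hence $\operatorname{supp}m\subset Z$, and $m=0$ because $Z$ is null.

Now let $m=\mu_{\rm a}-\mu_{\rm b}$ be admissible and silent in time $S+1$. For a bounded Borel function $g$, define
$$m_g(A)=\int g(h(x))\,\mathbb P[F(x,\eta_0)\in A]\,dm(x).$$
This measure is admissible by Assumption 4. It has a density because $\nu$ has one and each $F(x,\cdot)$ is a submersion. It is silent in time $S$ by the Markov property. By $(\ast)$, $m_g=0$ for every $g$, so the two laws of $(h(X_0),X_1)$ agree. Conversely, the law of that pair determines the output law at every horizon.

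(3) Put $\Psi=(h,f)$ and $G(x,v)=(h(x),F(x,v))$. By (2), it suffices to show that an admissible $m$ with $G_*(m\otimes\nu)=0$ is zero. Suppose instead that $\Sigma=\operatorname{supp}m$ is nonempty. Choose an open set $U$ and a connected embedded analytic submanifold $M$ with $\emptyset\ne\Sigma\cap U\subset M$, so that $\dim M$ is as small as possible.

We claim that an analytic function $g\not\equiv0$ on $M$ cannot vanish on all of $\Sigma\cap U$. Otherwise, let $j\ge1$ be its least order of vanishing on that set, attained at $x$. In a chart at $x$, some derivative of $g$ of order $j-1$ vanishes on $\Sigma\cap U$ and has nonzero gradient at $x$. Near $x$, its zero set is an analytic submanifold of smaller dimension containing $\Sigma$. This contradicts minimality.

Since $\Psi$ is injective, the constant rank theorem shows that the Gram determinant of $D\Psi|_{TM}$ is not identically zero. Apply the claim to this determinant if $\dim M<n$, and to its product with $|Dh|^2$ if $\dim M=n$. The product is not identically zero, because redundancy makes $h$ nonconstant. We obtain $x^*\in\Sigma\cap U$ at which $\Psi|_M$ is an immersion and
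$$\{0\}\times\mathbb R^n\not\subset D\Psi(x^*)\,T_{x^*}M.$$
Indeed, inclusion would force $\dim M=n$ and $Dh(x^*)=0$.

The image under $\Psi$ of a small neighborhood of $x^*$ in $M$ is thus a submanifold of $\mathbb R^q\times\mathbb R^n$, with a normal vector at $\Psi(x^*)$ whose second component is nonzero. Choose $\psi(y,z)\in C_c^\infty$ that vanishes on this submanifold near $\Psi(x^*)$, with $\nabla_z\psi\ne0$ on a closed ball $B$ centered at $\Psi(x^*)$. We have $\nabla_v(\psi\circ G)^\top=\nabla_z\psi^\top\partial_vF$, so Assumptions 2 and 4 allow us to apply Lemma 2 with one noise variable. It gives $\Psi_*(um)=0$, and its set $W$ contains all points of $\Sigma$ near $x^*$. By (I), $um=0$. Hence $m$ vanishes near $x^*$, contradicting $x^*\in\Sigma$. ∎

*Proof of Theorem 1.* The injective map $\gamma_T$ factors through $(h,f)$, so $(h,f)$ is injective. The constant rank theorem gives $r_T=r_{T+1}=n$. Moreover, $r_0\ge1$ and $n\le(T+1)r_0$. Thus $S=T+1$ is redundant, and so is $S=T$ if $n<(T+1)r_0$. Parts (2) and (3) of Theorem 2 give all the claims. ∎

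The restriction to admissible distributions disappears when the noise is additive and the output controls the size of the state.

**Corollary 1.** *In the setting of Theorem 1, let $F(x,v)=f(x)+Qv$, with $\chi(Q^\top\cdot)$ nonzero on a dense set. Suppose that $|x|$ is bounded by a polynomial in $|w|+|G_T(x,w)|$. Then (2) is distributionally observable in time $2T+2$, with no restriction on the initial distributions.*

*Proof.* Let $m=\mu_{\rm a}-\mu_{\rm b}$ be silent in time $2T+2$. For continuous, compactly supported $g$, define
$$m_g(A)=\int\mathbb E\big[g(Y_{0:T})\mathbf 1_A(X_{T+1})\mid X_0=x\big]\,dm(x).$$
On the event $g(Y_{0:T})\ne0$, the initial state is bounded by a polynomial in the noise. Hence $m_g$ is admissible. It has a density and is silent in time $T+1$, so it vanishes by $(\ast)$. The two laws of $(Y_{0:T},X_{T+1})$ therefore agree.

By (D), the law of $(Y_{0:t},X_{t+1})$ determines that of $(Y_{0:t-1},h(X_t),f(X_t))$. By (I), it then determines that of $(Y_{0:t-1},X_t)$. Backward induction gives $\mu_{\rm a}=\mu_{\rm b}$. ∎

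## IV. Examples and Counterexamples

We apply the results to two polynomial systems, then examine the roles of the singularity, the horizon, and the rank of the noise. In this section, subscripts on $x$ and $v$ denote coordinates, and there is no measurement noise.

### A. Two Nonlinear Systems

In both examples, $F(x,v)=f(x)+v$, and the noise is bivariate Laplace with any positive definite covariance.

*Example 2 (Range Sensor).* Let $f(x)=Ax$ be a planar rotation by an angle outside $\pi\mathbb Z$, and let $h(x)=|x-c|^2$ with $c\ne0$. The map $\gamma_2$ gives the squared distances to the three noncollinear points $c,A^{-1}c,A^{-2}c$, so it is injective. Since $n=2<3r_0$, distinct initial distributions with all moments finite are distributionally distinguishable in time $3$. By Corollary 1, the system is distributionally observable in time $6$.

*Example 3 (Observability Created by Noise).* Let $f(x)=(x_1x_2,x_2)$ and $h(x)=x_1$. The states $(0,x_2)$ are nominally indistinguishable at every horizon. However, $\gamma_2$ is injective on $\{x_1\ne0\}$, and $(h,f)$ is injective. By Theorem 2, distinct admissible distributions are distributionally distinguishable in time $3$. The converse of Theorem 1 is therefore false, in contrast with the linear case.

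### B. Influence of the Singularity

**Proposition 3.** *Let $d\ge2$, and let $\nu$ be any law with a smooth positive density near $0$, such as a nondegenerate Gaussian. There is a system on $\mathbb R^2$ that satisfies Assumptions 1, 2, and 4(b), is nominally observable in time $1$, and has distinct states that are distributionally indistinguishable at every horizon.*

*Proof.* Let $H$ be smooth, compactly supported in a neighborhood of $0$ where the density $\rho$ is smooth and positive, and equal to $\int_0^{v_2}\rho(v_1,z,v_3,\dots,v_d)\,dz$ near $0$. The vector field
$$V=\rho^{-1}(\partial_2H,-\partial_1H,0,\dots,0)$$
is compactly supported and satisfies $\operatorname{div}(\rho V)=0$. Its flow $\tau_\theta$ therefore preserves $\nu$. On the first coordinate axis near $0$, we have $V=(1,0,\dots,0)$. Hence, for some $c>0$, $\tau_\theta(0)=(\theta,0,\dots,0)$ whenever $|\theta|\le c$.

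Let $\pi$ be the projection on the first two coordinates, and set
$$\theta(x)=\frac{cx_2}{\sqrt{1+x_2^2}},\qquad F(x,v)=x+\pi\tau_{\theta(x)}(v),\qquad h(x)=x_1.$$
Then $f(x)=(x_1+\theta(x),x_2)$ is analytic and semialgebraic, $\det Df=1$, and $\gamma_1$ is injective. The conditions on $F$ hold because $\theta$ is bounded and the diffeomorphisms $\tau_\theta$ equal the identity outside a fixed compact set.

Given the past, $\tau_{\theta(X_t)}(\eta_t)$ has law $\nu$. Thus $X_t$ is a random walk with increments of law $\pi_*\nu$, and the output law does not depend on the initial value of $x_2$. ∎

### C. Influence of the Horizon and of the Rank

**Proposition 4.** *Let $\chi(\xi)=(1+|\xi|^2)^{-1}$ on $\mathbb R^2$. The nominal system $f(x)=(x_2,x_1)$, $h(x)=x_1$ is observable in time $T=1$. It has tempered noisy versions $F_1,F_0$ for which two distinct, compactly supported initial densities have the following properties.*

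1. *For $F_1$, Assumptions 1–4 hold, and the densities are distributionally indistinguishable in time $1$.*
2. *For $F_0$, the matrix $\partial_vF_0$ has rank one, and the densities are distributionally indistinguishable at every horizon.*

Thus the horizon $T+1$ for densities in Theorem 1 is optimal, and full rank of the noise cannot be omitted.

*Proof.* The first noise coordinate has density $\rho_1(z)=e^{-|z|}/2$, and $\rho_1*(\phi-\phi'')=\phi$ for $\phi\in C_c^\infty(\mathbb R)$. Let $I_1=(0,1)$ and $I_2=(2,3)$. Using rapidly oscillating functions, choose $\phi_i\in C_c^\infty(I_i)$ such that, with $m_i=\phi_i-\phi_i''$,
$$\int\phi_i=0,\qquad\|m_i\|_{L^1}=2,\qquad\|\phi_i\|_\infty<\rho_1(3).$$
Choose $g_i\in C_c^\infty(I_i)$ with $|g_i|\le1$ and $\int g_im_i=1$. Then
$$\kappa(\theta,y)=\rho_1(y-\theta)-g_1(\theta)\phi_2(y)-g_2(\theta)\phi_1(y)$$
is a positive probability density in $y$, and
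$$\int\kappa(\theta,\cdot)\,(m_1+m_2)(\theta)\,d\theta=\phi_1+\phi_2-\phi_2-\phi_1=0.\tag{8}$$

Define $J(\theta,z)$ by
$$\int_{-\infty}^{J(\theta,z)}\kappa(\theta,y)\,dy=\int_{-\infty}^z\rho_1(y)\,dy.$$
Since $\int\phi_i=0$, we have $J=\theta+z$ except on a compact set where $|z|\ge1$ and $|J-\theta|\ge1$. Both densities are smooth at the corresponding points. By the implicit function theorem, $J$ is smooth and $\partial_zJ$ is bounded below by a positive constant. For $\varepsilon\in\{0,1\}$, set
$$F_\varepsilon(x,v)=(J(x_2,v_1),\ x_1+\varepsilon v_2).$$
Both maps are tempered and have nominal dynamics $f$. The map $F_1$ satisfies Assumptions 2 and 4(b), while $\partial_vF_0$ has rank one.

Let the initial coordinates be independent, with the first uniform on $[0,1]$. For the second, use the normalized positive part of $m_1+m_2$ in one experiment and its normalized negative part in the other. These parts have equal mass. By (8), the two laws of $(Y_0,Y_1)$ agree. If $\varepsilon=0$, then $X_1=(Y_1,Y_0)$, so the laws of the entire output sequences agree. ∎

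## V. Conclusion and Outlook

We have shown that nominal observability of an analytic system survives full-rank, Laplace-type process noise of any size, under Assumptions 1–4 and among admissible initial distributions. The cost is at most two additional outputs, and one can be necessary. The singularity of the noise takes the place of the superposition principle, because it keeps the nominal trajectories visible in the output law.

We do not know whether the second additional output is ever needed, or whether the condition $\det Df\not\equiv0$ can be removed. The case of additive, nondegenerate Gaussian noise is also unresolved: Proposition 1 covers only structured systems, while the counterexample of Proposition 3 uses noise that enters nonlinearly.
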